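# Logarithmic Regret for Thompson Sampling via Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian optimistic sampling (VBOS) turns Bayesian optimization over a large discrete domain $X$ into the fine-tuning of a generative policy. Menet et al. (2025) bound its Bayesian regret by $O(\sqrt{T\gamma^T\ln|X|})$ plus the accumulated error of the policy optimizer, where $\gamma^T$ is the maximum information gain. We improve both terms under the same assumptions. First, only near-duplicate candidates contribute to the $\sqrt T$ term. If candidates are at least $\rho$ apart in the kernel metric, the term is replaced by $\tilde O(\gamma^T\sqrt{\ln|X|}/\rho^2)$. For every prior in general position, exact VBOS has regret $\Theta(\ln^2T)$, asymptotically within a factor 18 of the Bayes-optimal policy. Second, one clipped natural-gradient step per round achieves the same rates. The optimizer's error is then replaced by a single charge for the cross-entropy of the pre-trained policy.

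## 1 Introduction

Designing a protein, a program or a text means choosing among far more candidates than can be tested. Bayesian optimization makes such searches feasible by placing a correlated prior on the rewards, so that each evaluation says something about many candidates.

Thompson sampling evaluates each candidate with its posterior probability of maximality (PoM). VBOS (O'Donoghue & Lattimore, 2021) approximates this distribution by the maximizer of a concave objective $\mathcal V$. The ToSFiT algorithm of Menet et al. (2025) fine-tunes a language model on $\mathcal V$. Their main theorem bounds the regret of any sequence of policies by a statistical term of order $\sqrt{HT\gamma^T}$, where $H\le\ln|X|$ is the average policy entropy, plus the total suboptimality in $\mathcal V$.

This leaves two questions. With few arms, the optimal Bayesian regret grows like $\ln^2T$ (Lai, 1987). Does VBOS attain this rate, with constants that remain useful on exponentially large domains? And does any such guarantee survive when the policy takes only one gradient step per round?

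We answer both questions. Our contributions are:

1. For every policy sequence, we replace $\ln|X|$ in the $\sqrt T$ term by the log-cardinality of a kernel ball of any chosen radius. On separated domains this term vanishes, leaving a logarithmic bound (Theorem 1).
2. We remove the optimization error for a scheme that takes one natural-gradient step per round at a constant learning rate (Theorem 2).
3. We show that both parts of the logarithmic bound are needed, and that the earlier bound for exact VBOS stays polynomial in $T$ even when its entropy factor is evaluated exactly (Theorem 3).

## 2 Preliminaries

Let $X$ be finite with $N:=|X|\ge2$. Let $R\sim\mathcal N(\mu,K)$ with $K_{x,x}\le1$, where $K$ may be singular. In round $t$, the history $\mathcal H^t$, which includes the algorithm's internal randomness, determines a policy $\pi^t$. The algorithm draws $x^t\sim\pi^t$ and observes $R_{x^t}$ plus independent $\mathcal N(0,\sigma_n^2)$ noise, with $\sigma_n>0$. We write $\mu^t_x$ and $\sigma^t_x$ for the posterior mean and standard deviation.

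### 2.1 Regret and Information Gain

Let $x^*$ maximize $R$, with ties broken by a fixed order. Put $R^*:=R_{x^*}$, $\Delta_x:=R^*-R_x$ and

$$\mathrm{Reg}_T:=\mathbb E\sum_{t=1}^T\Delta_{x^t},\qquad \ell:=\ln(eT),\qquad C:=\frac4{\ln(1+\sigma_n^{-2})}.$$

Let $\gamma^n$ be the largest mutual information between $R$ and $n$ noisy observations at fixed locations. On every trajectory, every set $J$ of rounds satisfies

$$\sum_{t\in J}(\sigma^t_{x^t})^2\le\tfrac12C\gamma^{|J|}.\tag{1}$$

For $J=\{1,\dots,T\}$ this is due to Srinivas et al. (2010). The general case follows because posterior variances depend only on the locations, and deleting the observations outside $J$ can only increase them.

### 2.2 Variational Bayesian Optimistic Sampling

With $b(u):=\sqrt{2\ln(1/u)}$ and $0\cdot b(0):=0$, the VBOS objective is

$$\mathcal V^t(\pi):=\sum_x\pi_x\big(\mu^t_x+\sigma^t_x\,b(\pi_x)\big).$$

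Exact VBOS plays a maximizer $\tilde\pi^t$. O'Donoghue & Lattimore (2021) show that for $Y\sim\mathcal N(m,s^2)$ and any event $B$ of probability $p$,

$$\mathbb E[Y\mathbf 1_B]\le p\,(m+s\,b(p)).\tag{2}$$

Hence $\mathbb E[R^*\mid\mathcal H^t]\le\mathcal V^t(\mathrm{PoM})\le\mathcal V^t(\tilde\pi^t)$. Define the total bonus, the optimism deficit and the optimization error by

$$S_T:=\mathbb E\sum_{t,x}\pi^t_x\sigma^t_xb(\pi^t_x),\quad \mathcal E_T:=\mathbb E\sum_t\big(R^*-\mathcal V^t(\pi^t)\big),\quad \mathcal D_T:=\mathbb E\sum_t\big(\mathcal V^t(\tilde\pi^t)-\mathcal V^t(\pi^t)\big).$$

Then

$$\mathrm{Reg}_T=S_T+\mathcal E_T,\qquad\mathcal E_T\le\mathcal D_T.\tag{3}$$

Let $H$ be the expected entropy of $\pi^t$, averaged over $t\le T$. Cauchy–Schwarz and (1) give $S_T\le\sqrt{CHT\gamma^T}$. This yields Theorem 1 of Menet et al. (2025), who write $\mathcal D_T$ as a sum of Bregman divergences:

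$$\mathrm{Reg}_T\le\sqrt{CHT\gamma^T}+\mathcal D_T.\tag{4}$$

### 2.3 Geometry of the Prior

Let $\mathrm{dist}(x,z)^2:=\mathrm{Var}(R_x-R_z)$ and $\rho:=\min_{x\ne z}\mathrm{dist}(x,z)$. For $r>0$, set

$$M_r:=\max_x|\{z:\mathrm{dist}(x,z)<r\}|,\qquad A_r:=\frac{2\sqrt{2\ln N}}{r^2}.$$

Thus $M_r$ counts near-duplicates, and $M_r=1$ exactly when $r\le\rho$.

The prior is in *general position* if $(R_x,R_z)$ has nonsingular covariance for all $x\ne z$, and $(R_x-R_z,R_x-R_y)$ has nonsingular covariance for all distinct $x,y,z$. This holds if $K$ is positive definite. It also holds for normalized, pairwise non-parallel features of any dimension, since no three points of a sphere are collinear. We use this condition only for asymptotic statements.

## 3 Fine-Tuning with One Step per Round

The partial derivatives of the objective at $\pi^t$ are the pseudo rewards used by ToSFiT:

$$g^t_x:=\mu^t_x+\sigma^t_x\big(b(\pi^t_x)-1/b(\pi^t_x)\big).$$

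For a softmax policy with one logit per candidate, a natural-gradient step adds $\eta g^t$ to the logits (Kakade, 2001; Agarwal et al., 2021). Since $g^t$ is unbounded, we clip it.

> **Algorithm 1: One-step fine-tuning**
>
> **Require:** a pre-trained policy $\pi^1$ with full support and a learning rate $\eta$.
>
> Set $G:=\|\mu\|_\infty+\sqrt{2\ln(NT)}$. For $t=1,\dots,T$:
>
> 1. Draw $x^t\sim\pi^t$.
> 2. Clip each $g^t_x$ to $[-G,G]$, obtaining $\hat g^t_x$.
> 3. Set $\pi^{t+1}_x\propto\pi^t_x\exp(\eta\hat g^t_x)$.
> 4. Evaluate $x^t$ and update the posterior.

## 4 Theory

How many candidates can compete with the best one? Let $X_\epsilon:=\{x:\Delta_x\le\epsilon\}$. All proofs are in Appendix A.

**Proposition 1.** *For all $r>0$ and $\epsilon\ge0$,*

$$\mathbb E|X_\epsilon|\le M_r\,e^{A_r\epsilon}.$$

*In general position, the tie density $\omega:=\lim_{\epsilon\downarrow0}(\mathbb E|X_\epsilon|-1)/\epsilon$ exists, and $0<\omega\le A_\rho$.*

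Near-optimal candidates are therefore scarce, and a policy can keep a high entropy only by incurring regret. This lets us absorb most of the bonus into the regret itself.

**Theorem 1.** *Every sequence of policies satisfies*

$$\mathrm{Reg}_T\le U_T+2\mathcal E_T\le U_T+2\mathcal D_T$$

*for each of the following choices of $U_T$.*

*(a) For every prior and every $r>0$,*

$$U_T=3\sqrt{C\min\{H,\ln M_r\}\,T\gamma^T}+4A_r\ell\,\big(20+20\sigma_n^2\ell+C\gamma^T\big).$$

*(b) If $\rho>0$,*

$$U_T=4A_\rho\ell\,\big(20+20\sigma_n^2\ell+C\gamma^{n_T}\big),$$

*where $n_T$ is the largest $n\in\{0,\dots,T\}$ with $n\le16A_\rho^2\ell C\gamma^n$. If $K$ has rank $d$, then $\gamma^{n_T}\le d\ln(1+8CA_\rho^2\ell/\sigma_n^2)$.*

*(c) For a fixed prior in general position, $U_T=(9+o(1))\,\sigma_n^2\,\omega\ln^2T$.*

Letting $r\to\infty$ in (a) recovers (4) up to the factors 3 and 2.

**For exact VBOS**, $\mathcal D_T=0$. At a fixed noise level and with $\gamma^T\ge1$, part (b) improves $\sqrt{T\gamma^T\ln N}$ to $\tilde O(\gamma^T\sqrt{\ln N}/\rho^2)$. Up to powers of $\ell$, the new bound is smaller once $T\gtrsim\gamma^T/\rho^4$, a threshold with no explicit dependence on $N$. The coefficient of $\ln^2T$ in (b) involves neither the rank nor the information gain.

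**For inexact VBOS**, the same rates hold whenever $\mathcal D_T=O(U_T)$. They also hold for all policies with $\mathcal E_T\le0$, which include the PoM.

### 4.1 Insights: Pre-Training Is Paid for Once

Bound (4) compares $\pi^t$ with a new maximizer in every round. Algorithm 1 only has to compete with the fixed candidate $x^*$. Let $H_0:=\mathbb E\ln(1/\pi^1_{x^*})$ be the cross-entropy of the pre-trained policy against the prior PoM.

**Theorem 2.** *If $0<\eta\le1/(12G)$, then for each $U_T$ of Theorem 1, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le\tfrac73U_T+\frac{4H_0}{\eta}+4.$$

No optimization error remains. At $\eta=1/(12G)$, initialization costs $48GH_0$, which grows only like $\sqrt{\ln T}$. A uniform initialization has $H_0=\ln N$, and a well-matched pre-trained policy reduces this charge.

### 4.2 Lower Bounds

**Theorem 3.**

*(a) For every prior in general position, every algorithm, even one that knows $T$, has*

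$$\mathrm{Reg}_T\ge(\tfrac12-o(1))\,\sigma_n^2\,\omega\ln^2T.$$

*(b) Let $d\ge2$ and $0<r\le1/17$. Let $X$ be a maximal $r$-separated subset of the unit sphere in $\mathbb R^d$, with $\mu=0$, $K_{x,z}=\langle x,z\rangle$ and $\sigma_n=1$. For $T\ge d/r^4$, every algorithm has $\mathrm{Reg}_T\ge d^{3/2}/(144r^2)$.*

*(c) For exact VBOS and any prior in general position, the right-hand side of (4) is $\Omega(T^{1/4})$.*

Part (a) adapts the lower bound of Lai (1987) to possibly singular priors. With Theorem 1(c), it places exact VBOS asymptotically within a factor 18 of the Bayes-optimal regret.

In (b), $\ln N\le d\ln(3/r)$ and $\gamma^T=O(d\ell)$, so Theorem 1 gives $\tilde O(d^{3/2}/r^2)$. The product $A_r\gamma^T$ is therefore necessary in general, up to logarithms of $T$ and $1/r$.

Part (c) shows that the logarithmic rate cannot be obtained from (4) by estimating $H$ more carefully.

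## 5 Application to Sequence Design

Let $X=\{1,\dots,q\}^L$ with $q\ge2$. Suppose $\mathrm{dist}(x,z)^2\ge\mathrm{Ham}(x,z)/L$, where $\mathrm{Ham}$ is the Hamming distance. This holds for the additive kernel $1-\mathrm{Ham}/L$ and for $\exp(-\mathrm{Ham}/L)$. Fix $\sigma_n$ and assume $\gamma^T\ge1$.

**Finite horizons.** For an integer $k\ge1$ and $r^2=k/L$, we have $M_r\le(Lq)^{k-1}$ and $A_r=2L^{3/2}\sqrt{2\ln q}/k$. Taking $k=\lceil L(\gamma^T/T)^{1/3}\rceil$ or $k=1$ in Theorem 1(a) gives, up to logarithms of $T$, $L$ and $q$,

$$U_T=\tilde O\Big(\sqrt L\,\min\big\{T^{1/3}(\gamma^T)^{2/3},\ L\gamma^T\big\}\Big).$$

Bound (4) with $H\le\ln N$ gives $\tilde O(\sqrt{LT\gamma^T})$. The improvement is polynomial in $T/\gamma^T$ throughout the range $T\gg\gamma^T$ in which that bound is nontrivial.

**The leading coefficient.** For the additive kernel, $R_x=L^{-1/2}\sum_i\theta_{i,x_i}$ with independent standard normals $\theta_{i,j}$, and $A_\rho=L^{3/2}\sqrt{2\ln q}$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Counting single-site mutations of $x^*$ and integrating by parts gives

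$$\omega\ge L^{3/2}\,q(q-1)\int\varphi^2\Phi^{q-2}=L^{3/2}\,\mathbb E\max_{j\le q}\theta_{1,j}\ge cA_\rho$$

for a universal $c>0$. By Theorem 3(a), the coefficient of $\ln^2T$ in Theorem 1(b) is optimal up to a universal constant for all $L$ and $q$.

## 6 Related Work

Lai (1987) identified the asymptotic $\ln^2T$ Bayesian regret of multi-armed bandits. The closest finite-time results are those of Atsidakou et al. (2023) for BayesUCB. Their multi-armed bound has terms polynomial in $N$. Their linear bound, tuned to avoid such terms, has order $\mathbb E[1/\max(\Delta_{\min},1/T)]\,d\ln T\ln(NT)$, where $\Delta_{\min}$ is the smallest gap. They leave the expectation unevaluated, and in general position it contributes a third logarithm of $T$. In contrast, Theorem 1 is explicit, has the optimal power of $\ln T$, and covers arbitrary kernels and inexact policies.

On continuous domains with smooth kernels, Iwazaki (2025), Takeno & Iwazaki (2026) and Zheng (2026) obtain $\tilde O(\sqrt T)$ regret by localizing near the maximizer. Zheng also counts near-optimal regions in expectation. These bounds treat the input dimension as a constant. Our definition of $n_T$ follows the lenient-regret argument of Cai et al. (2021).

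Bounds on near-ties go back to the isolation lemma (Mulmuley et al., 1987; Beier & Vöcking, 2006). For Gaussian vectors, Belloni et al. (2024) study differences of maxima, and Ota (2026) bounds the diameter of the near-optimal set. The preprint arXiv:2612.44832 bounds the tail of its cardinality. Proposition 1 belongs to this family, and we claim no priority for it.

Bounding a regret estimate by a fraction of the regret is the self-bounding technique (Zimmert & Seldin, 2021), which Ito et al. (2022) apply to the Shannon entropy. Sessa et al. (2019) run exponential weights on Gaussian process confidence bounds, at an additive cost of order $\sqrt T$. We avoid that cost through a second-order bound, in the spirit of Gaillard et al. (2014).

## 7 Conclusion

On separated discrete domains, VBOS has logarithmic Bayesian regret, and the size of the domain enters explicitly only through $\sqrt{\ln|X|}$. One natural-gradient step per round preserves this rate, with the quality of pre-training appearing as an additive cost.

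### 7.1 Limitations and Future Work

If some candidates are exact duplicates, our bound keeps a $\sqrt T$ term, with $\ln M_r$ in place of $\ln N$. Theorem 2 assumes exact natural gradients and an unrestricted softmax policy. Sampled gradients and restricted networks are covered only by Theorem 1, through $\mathcal D_T$. We have not determined the exact asymptotic constant of VBOS, which lies between $1/2$ and $9$.

## Appendix A: Proofs

### A.1 Proof Sketches

**Proposition 1.** A small shift along the kernel column of a near-optimal candidate makes it the unique maximizer of one fixed auxiliary problem. These events are disjoint, so it remains to bound the largest likelihood ratio.

**Theorem 1.** We condition on $R$ and bound the bonus by half the regret plus a remainder. The few near-optimal candidates are treated individually. The others are treated together through (1).

**Theorem 2.** Concavity bounds the optimism deficit by the regret of exponential weights against $x^*$. The variance of the gradients is in turn bounded by regret plus bonus.

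**Theorem 3.** Parts (a) and (c) compare reward vectors on the two sides of a tie. Part (b) discretizes a lower bound on the sphere.

### A.2 Formal Proofs

#### Proof of Proposition 1

**Counting bound.** First suppose $M_r=1$. Let $Z:=R-\mu$ and fix $h>2\epsilon/r^2$. Let $B_x$ be the set of $\zeta\in\mathbb R^X$ for which $x$ uniquely maximizes $z\mapsto\mu_z+\zeta_z-\frac h2K_{z,z}$. These sets are disjoint. We have the identity

$$\mu_z+Z_z+hK_{z,x}-\tfrac h2K_{z,z}=R_z-\tfrac h2\mathrm{dist}(x,z)^2+\tfrac h2K_{x,x}.$$

Since $\frac h2\mathrm{dist}(x,z)^2>\epsilon$ for $z\ne x$, the event $\Delta_x\le\epsilon$ implies $Z+hK_{\cdot,x}\in B_x$.

The law of $Z+hK_{\cdot,x}$ is that of $Z$ tilted by $L_x:=\exp(hZ_x-h^2K_{x,x}/2)$, also when $K$ is singular. So for any $p\ge1$,

$$\mathbb E|X_\epsilon|\le\sum_x\mathbb E[L_x\mathbf 1_{Z\in B_x}]\le\mathbb E\max_xL_x\le\Big(\sum_x\mathbb EL_x^p\Big)^{1/p}\le N^{1/p}e^{(p-1)h^2/2}.$$

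For $p=1+\sqrt{2\ln N}/h$, this is at most $e^{h\sqrt{2\ln N}}$. Let $h\downarrow2\epsilon/r^2$.

In general, the graph joining distinct points at distance below $r$ has degree at most $M_r-1$. Greedy coloring splits $X$ into at most $M_r$ classes, each $r$-separated. A point of $X_\epsilon$ is $\epsilon$-optimal within its class, so summing over classes proves the bound.

Writing $e^{-\lambda\Delta}=\int_\Delta^\infty\lambda e^{-\lambda\epsilon}d\epsilon$, we also obtain, for $\lambda>A_r$ and $\epsilon_0\ge0$,

$$\mathbb E\sum_{x:\Delta_x\ge\epsilon_0}e^{-\lambda\Delta_x}\le M_r\frac{\lambda}{\lambda-A_r}e^{-(\lambda-A_r)\epsilon_0}.\tag{5}$$

**Tie density.** Assume general position, so that $\rho>0$, and let $\mathcal S:=\mu+\mathrm{range}(K)$. Fix an ordered pair $x\ne z$. Since $(R_x,R_z)$ is nondegenerate, some $\xi\in\mathrm{range}(K)$ has $\xi_x=0$ and $\xi_z=1$. Every $f\in\mathcal S$ can be written uniquely as

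$$f=w-u\xi,\qquad u=f_x-f_z,\qquad w\in\mathcal S_{xz}:=\{w\in\mathcal S:w_x=w_z\}.$$

In these coordinates, $R$ has a nondegenerate Gaussian density $\psi_{xz}(w,u)$. Let

$$F_{xz}:=\{w\in\mathcal S_{xz}:w_y<w_x\text{ for all }y\notin\{x,z\}\}.$$

By general position, the triple ties $w_y=w_x$ form a null subset of $\mathcal S_{xz}$. Off this set, the indicator that $x$ maximizes $w-u\xi$ tends to $\mathbf 1_{F_{xz}}(w)$ as $u\downarrow0$. Since $\mathbb E|X_\epsilon|-1=\sum_{x\ne z}\mathbb P(x^*=x,\ \Delta_z\le\epsilon)$, dominated convergence gives

$$\omega=\sum_{x\ne z}\int_{F_{xz}}\psi_{xz}(w,0)\,dw.\tag{6}$$

The counting bound gives $\omega\le A_\rho$. For positivity, some polyhedron $\{f\in\mathcal S:x\text{ maximizes }f\}$ has nonempty interior in $\mathcal S$. It is not all of $\mathcal S$, so it has a facet in some $\mathcal S_{xz}$. This $F_{xz}$ has positive measure. ∎

#### Proof of Theorem 1

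By (3), it suffices to prove

$$S_T\le\tfrac12\mathrm{Reg}_T+\tfrac12U_T.\tag{7}$$

**Part (b).** Write $A:=A_\rho$ and $V:=1+\sigma_n^2\ell$. Since $\rho\le2$ and $N\ge2$, we have $A>1/2$. The maximizer is almost surely unique. Call $x$ *near* if $0<\Delta_x\le1/A$ and *far* if $\Delta_x>1/A$. Define

$$\nu_x:=\mathbb E\Big[\sum_t\pi^t_x\,\Big|\,R\Big],\qquad s_x:=\mathbb E\Big[\sum_t\pi^t_x\sigma^t_xb(\pi^t_x)\,\Big|\,R\Big],\qquad\nu_{\rm far}:=\sum_{x\text{ far}}\nu_x.$$

Because $\mathbb P(x^t=x\mid R,\mathcal H^t)=\pi^t_x$, the leading factor $\pi^t_x$ in these sums may be replaced by $\mathbf 1_{x^t=x}$. In particular, $\mathrm{Reg}_T=\mathbb E\sum_x\Delta_x\nu_x$.

The posterior variance of $x$ is at most $1$, and at most $\sigma_n^2/k$ after $k\ge1$ evaluations of $x$. So if $x$ is evaluated $n\le T$ times,

$$\sum_{t:x^t=x}\sigma^t_x\le1+2\sigma_n\sqrt n,\qquad\sum_{t:x^t=x}(\sigma^t_x)^2\le V.\tag{8}$$

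*Step 1: near candidates.* The function $ub(u)$ increases on $[0,e^{-1/2}]$. Splitting at $u=e^{-\ell}$ gives $ub(u)\le\sqrt{2\ell}\,(u+e^{-\ell})$ on $[0,1]$. By (8) and Jensen's inequality,

$$s_x\le\sqrt{2\ell}\,\big(1+2\sigma_n\sqrt{\nu_x}+e^{-1}\big)\le2\sqrt\ell+2\sqrt{2V\nu_x}.$$

*Step 2: the optimum.* Cauchy–Schwarz, (8) and $u\ln(1/u)\le1-u$ give

$$s_{x^*}\le\Big(2V\sum_{x\ne x^*}\nu_x\Big)^{1/2}\le\sum_{x\text{ near}}\sqrt{2V\nu_x}+\sqrt{2V\nu_{\rm far}}.$$

By AM–GM, $\nu_x\le T$ and $V\ge1$,

$$3\sqrt{2V\nu_x}\le\tfrac12\Delta_x\nu_x+9V\min\{1/\Delta_x,\sqrt T\},\qquad\sqrt{2V\nu_{\rm far}}\le\frac{\nu_{\rm far}}{8A}+4AV.$$

Proposition 1 bounds the expected number of near candidates by $e-1$. With $\Lambda:=\mathbb E\sum_{x\text{ near}}\min\{1/\Delta_x,\sqrt T\}$, Steps 1 and 2 yield

$$\mathbb E\Big[s_{x^*}+\sum_{x\text{ near}}s_x\Big]\le\tfrac12\mathbb E\sum_{x\text{ near}}\Delta_x\nu_x+\frac{\mathbb E\nu_{\rm far}}{8A}+9V\Lambda+4AV+2(e-1)\sqrt\ell.\tag{9}$$

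*Step 3: far candidates.* Put $\lambda:=2A\ell\ge1$. AM–GM and the inequality $u\ln(1/u)\le uy+e^{-y}$ give

$$u\sigma b(u)\le2\lambda u\sigma^2+\frac{u\ln(1/u)}{4\lambda}\le2\lambda u\sigma^2+\tfrac14u\Delta_x+\frac{e^{-\lambda\Delta_x}}{4\lambda}.$$

Apply this with $u=\pi^t_x$ and $\sigma=\sigma^t_x$, and sum over $t$ and far $x$. By (5) with $\epsilon_0=1/A$, the last terms have total expectation at most $2Te^{-\ell}/(4\lambda)\le1/2$.

Let $k$ be the number of rounds in which a far candidate is evaluated. By (1), the first terms have total expectation at most $\mathbb E[2A\ell C\gamma^k]$. If $k\le n_T$, then $\gamma^k\le\gamma^{n_T}$. Otherwise $2A\ell C\gamma^k<k/(8A)$, by the definition of $n_T$. Since $\mathbb Ek=\mathbb E\nu_{\rm far}$,

$$\mathbb E\sum_{x\text{ far}}s_x\le\tfrac14\mathbb E\sum_{x\text{ far}}\Delta_x\nu_x+\frac{\mathbb E\nu_{\rm far}}{8A}+2A\ell C\gamma^{n_T}+\tfrac12.\tag{10}$$

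*Step 4: summation.* Add (9) and (10), and use $\nu_{\rm far}/A\le\sum_{x\text{ far}}\Delta_x\nu_x$:

$$S_T\le\tfrac12\mathrm{Reg}_T+9V\Lambda+4AV+4\sqrt\ell+2A\ell C\gamma^{n_T}.\tag{11}$$

Let $m(\epsilon):=\mathbb E|X_\epsilon|-1$. Proposition 1 and convexity give $m(\epsilon)\le(e-1)A\epsilon$ for $\epsilon\le1/A$. Therefore

$$\Lambda=\int_0^{\sqrt T}m\big(\min\{1/A,1/y\}\big)\,dy\le(e-1)A\big(1+\ln(2\sqrt T)\big)\le3A\ell.\tag{12}$$

Thus $9V\Lambda+4AV+4\sqrt\ell\le(27+4+8)A\ell V$, which proves (7).

If $K$ has rank $d$, the Gram matrix of $n$ locations has trace at most $n$ and at most $d$ nonzero eigenvalues. Hence $\gamma^n\le\frac d2\ln(1+n/(d\sigma_n^2))$. Set $y:=n_T/(d\sigma_n^2)$ and $a:=8CA^2\ell/\sigma_n^2$. Then $y\le a\ln(1+y)\le a\sqrt y$. So $y\le a^2$ and $\gamma^{n_T}\le d\ln(1+a)$.

**Part (c).** Since $m(\epsilon)\sim\omega\epsilon$, the identity in (12) gives $\Lambda\sim\frac\omega2\ln T$. Also $V\sim\sigma_n^2\ln T$ and $\gamma^{n_T}=O(\ln\ln T)$. Substituting into (11) proves (7).

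**Part (a).** If $H\le\ln M_r$, then (7) follows from $S_T\le\sqrt{CHT\gamma^T}$. If $M_r=1$, it follows from (b), because $A_r\ge A_\rho$ and $n_T\le T$.

Suppose now that $M_r\ge2$ and $H>\ln M_r$. Nonnegativity of relative entropy gives

$$\sum_x\pi^t_x\ln(1/\pi^t_x)\le2A_r\sum_x\pi^t_x\Delta_x+\ln\sum_xe^{-2A_r\Delta_x}.$$

By Jensen's inequality and (5) with $\epsilon_0=0$, we get $HT\le2A_r\mathrm{Reg}_T+T\ln(2M_r)$. Since $\ln(2M_r)\le2\ln M_r$,

$$S_T\le\sqrt{2CA_r\gamma^T\,\mathrm{Reg}_T}+\sqrt{2CT\gamma^T\ln M_r}\le\tfrac12\mathrm{Reg}_T+CA_r\gamma^T+\sqrt{2CT\gamma^T\ln M_r}.$$

This implies (7). ∎

#### Proof of Theorem 2

All $\pi^t_x$ lie in $(0,1)$. Write $a^t_x:=\hat g^t_x-\langle\pi^t,\hat g^t\rangle$ and $W^t:=\sum_x\pi^t_x(a^t_x)^2$.

*Step 1: the deficit.* Pointwise,

$$R^*\le\hat g^t_{x^*}+\sum_x(R_x-\hat g^t_x)_+=a^t_{x^*}+\sum_x\big[\pi^t_x\hat g^t_x+(R_x-\hat g^t_x)_+\big].$$

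Applying Lemma 1 below conditionally on $\mathcal H^t$ gives

$$\mathbb ER^*\le\mathbb Ea^t_{x^*}+\mathbb E\mathcal V^t(\pi^t)+\sum_x\mathbb E(|R_x|-G)_+.$$

Each term of the last sum is at most $2\varphi(\sqrt{2\ln(NT)})\le1/(NT)$. Hence $\mathcal E_T\le1+\mathbb E\sum_ta^t_{x^*}$.

*Step 2: telescoping.* We have $\eta|a^t_x|\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$. Thus

$$\ln\frac{\pi^{t+1}_x}{\pi^t_x}=\eta a^t_x-\ln\sum_z\pi^t_ze^{\eta a^t_z}\ge\eta a^t_x-\eta^2W^t.$$

Summing over $t$ at $x=x^*$ and using Step 1 gives

$$\mathcal E_T\le1+H_0/\eta+\eta\,\mathbb E\sum_tW^t.$$

*Step 3: the variance.* Let $\bar\mu^t:=\max_z\mu^t_z$. Clipping is 1-Lipschitz with range $[-G,G]$, so

$$W^t=\tfrac12\sum_{x\ne z}\pi^t_x\pi^t_z(\hat g^t_x-\hat g^t_z)^2\le G\sum_{x\ne z}\pi^t_x\pi^t_z|g^t_x-g^t_z|\le2G\sum_x\pi^t_x(1-\pi^t_x)\,|g^t_x-\bar\mu^t|.$$

Moreover, $(1-u)\,|b(u)-1/b(u)|\le b(u)$. This is immediate if $b(u)\ge1$, and otherwise follows from $1-u\le b(u)^2/2$. Therefore

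$$W^t\le2G\sum_x\pi^t_x\big(\bar\mu^t-\mu^t_x+\sigma^t_xb(\pi^t_x)\big).$$

Since $\mathbb E\bar\mu^t\le\mathbb ER^*$, we obtain $\mathbb E\sum_tW^t\le2G(\mathrm{Reg}_T+S_T)$.

*Step 4: conclusion.* Using (3), $2\eta G\le1/6$ and (7),

$$\tfrac56\mathrm{Reg}_T\le\tfrac76S_T+1+\frac{H_0}\eta\le\tfrac7{12}\mathrm{Reg}_T+\tfrac7{12}U_T+1+\frac{H_0}\eta.$$

Rearranging proves the theorem. ∎

**Lemma 1.** *Let $Y\sim\mathcal N(m,s^2)$ and $u\in(0,1)$. Let $\hat g$ be $g:=m+s(b(u)-1/b(u))$ clipped to $[-G,G]$. Then*

$$u\hat g+\mathbb E(Y-\hat g)_+\le u\,(m+s\,b(u))+\mathbb E(|Y|-G)_+.$$

*Proof.* The function $\phi(p):=p(m+sb(p))$ is concave on $[0,1]$, with $\phi'(u)=g$. For $p=\mathbb P(Y>g)$, inequality (2) gives

$$\mathbb E(Y-g)_+\le\phi(p)-gp\le\phi(u)-gu.$$

It remains to check that, pointwise,

$$u\hat g+(Y-\hat g)_+\le ug+(Y-g)_++(|Y|-G)_+.$$

This is immediate if $g\ge-G$. If $g<-G$, apply the identity $uk+(Y-k)_+=Y-(1-u)k+(k-Y)_+$ at $k=-G$ and at $k=g$. ∎

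#### Proof of Theorem 3

Let $P_f$ be the law of the history when $R=f$. Let $\nu_y(f)$ be the expected number of evaluations of $y$ under $P_f$, and $\mathrm{reg}(f)$ the expected regret. We use the divergence decomposition and the Bretagnolle–Huber inequality (Lattimore & Szepesvári, 2020, Lemma 15.1 and Theorem 14.2):

$$\mathrm{KL}:=\mathrm{KL}(P_f\|P_{f'})=\sum_y\nu_y(f)\frac{(f_y-f'_y)^2}{2\sigma_n^2},\qquad P_f(B)+P_{f'}(B^c)\ge\tfrac12e^{-\mathrm{KL}}\quad\text{for every event }B.$$

**Part (a).** Fix $\alpha\in(0,1/3)$, an ordered pair $x\ne z$ and a compact set $F\subset F_{xz}$. For $w\in F$ and $u\in I:=[T^{-(1-\alpha)/2},T^{-\alpha}]$, put

$$f:=w-u\xi,\qquad f':=w+\alpha u\xi.$$

For large $T$, the following hold uniformly in $(w,u)$:

- Under $f$, candidate $x$ is best, $z$ is second with gap $u$, and all other gaps exceed a positive constant. Hence every $y$ has gap at least $u\xi_y^2$.
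- Under $f'$, candidate $z$ is best and every other gap is at least $\alpha u$.

Taking $B$ to be the event that $z$ is evaluated at least $T/2$ times, we obtain

$$\mathrm{KL}\le\frac{(1+\alpha)^2u}{2\sigma_n^2}\,\mathrm{reg}(f),\qquad\mathrm{reg}(f)+\mathrm{reg}(f')\ge\frac{\alpha uT}4e^{-\mathrm{KL}}.$$

Define

$$k(u):=\frac{2\sigma_n^2\ln(u^2T^{1-\alpha})}{(1+\alpha)^2u},\qquad\delta_T:=\frac{8\sigma_n^2\ln T}{\alpha T^\alpha}.$$

If $\mathrm{reg}(f)<k(u)$, the two inequalities give $\mathrm{reg}(f)+\mathrm{reg}(f')\ge\alpha T^\alpha/(4u)\ge k(u)/\delta_T$. So in all cases,

$$k(u)\le(1+\delta_T)\,\mathrm{reg}(f)+\delta_T\,\mathrm{reg}(f').$$

Integrate against $\psi_{xz}(w,u)$ over $F\times I$ and sum over ordered pairs. The vectors $f$ for different pairs lie in disjoint sets, so the integrals of $\mathrm{reg}(f)$ sum to at most $\mathrm{Reg}_T$. For large $T$, we have $\psi_{xz}(w,u)\le2\psi_{xz}(w,-\alpha u)$ on $F\times I$, so each integral of $\mathrm{reg}(f')$ is at most $2\mathrm{Reg}_T/\alpha$. Since $\delta_T\to0$,

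$$(1+o(1))\,\mathrm{Reg}_T\ge(1-o(1))\sum_{x\ne z}\int_F\psi_{xz}(w,0)\,dw\int_Ik(u)\,du.$$

The last integral equals $\frac{(1-3\alpha)^2}{2(1+\alpha)^2}\sigma_n^2\ln^2T$. Divide by $\ln^2T$ and take the limit inferior. Then let each $F$ exhaust $F_{xz}$, let $\alpha\downarrow0$, and apply (6).

**Part (b).** Write $R_x=\langle\theta,x\rangle$ with $\theta\sim\mathcal N(0,I_d)$. On the full unit sphere with unit noise, Zhu et al. (2026) prove that every algorithm has $t$-round Bayesian regret at least $\sqrt{2/\pi}\,(d-1)\sqrt t-d^{3/2}$. This is at least $d\sqrt t/6-d^{3/2}$.

By maximality, every unit vector is within distance $r$ of $X$. Thus $R^*\ge\|\theta\|(1-r^2/2)$, and for every $t\le T$,

$$\mathrm{Reg}_T\ge\mathrm{Reg}_t\ge d\sqrt t/6-d^{3/2}-tr^2\sqrt d/2.$$

At $t=\lceil d/(36r^4)\rceil$, this is at least $d^{3/2}\big(\frac1{72r^2}-2\big)\ge\frac{d^{3/2}}{144r^2}$.

**Part (c).** Below, $c_i>0$ are constants independent of $t$. Let $\hat x^t$ be a mode of $\tilde\pi^t$. Choose a pair $(x,z)$ and a compact $F\subset F_{xz}$ of positive measure.

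For $w\in F$ and $0<u\le c_1/\sqrt t$ with $c_1$ small, the vectors $w-u\xi$ and $w+u\xi$ have maximizers $x$ and $z$. The two laws of $\mathcal H^t$ have bounded divergence, so the two probabilities that $\hat x^t$ is not optimal sum to at least $c_2$. Integrating over $(w,u)$ gives

$$\mathbb P(\hat x^t\ne x^*)\ge c_3/\sqrt t.$$

In general position all $\sigma^t_y$ are positive. Exact VBOS then has the form $\tilde\pi^t_y=v((\mu^t_y-\kappa)/\sigma^t_y)$ for a normalizer $\kappa$, where $v(s)=\exp(-(\sqrt{s^2+4}-s)^2/8)$ (Menet et al., 2025, Equation 2).

We have $v(s)\sim e^{-s^2/2-1}$ as $s\to-\infty$, and $1-v(s)\sim1/(2s^2)$ as $s\to\infty$. By continuity, $\Phi\le c_4v$ and $1-\Phi\le c_4(1-v)$ on $\mathbb R$. Hence

$$\mathbb P(\hat x^t\ne x^*\mid\mathcal H^t)\le\mathbb P(R_{\hat x^t}\le\kappa\mid\mathcal H^t)+\sum_{y\ne\hat x^t}\mathbb P(R_y>\kappa\mid\mathcal H^t)\le2c_4\big(1-\tilde\pi^t_{\hat x^t}\big).$$

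The entropy of $\tilde\pi^t$ is at least $1-\tilde\pi^t_{\hat x^t}$. Taking expectations and summing over $t$ gives $HT\ge c_5\sqrt T$. Since $\gamma^T\ge\gamma^1>0$, the right-hand side of (4) is $\Omega(T^{1/4})$. ∎
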